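# Single-index and partially linear single-index integrated models with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-index and partially linear single-index models with an unknown integrable link are studied when the regressor is a Gaussian random walk whose dimension $d$ may grow with the sample size $n$. The index can be estimated consistently if and only if $d=o(\sqrt n)$. For smooth links its minimax rate is $(d^2/n)^{3/4}$, and the minimax rate for the linear coefficient is $d/n$. Both rates are attained, without logarithmic loss, by estimators that take nearly linear time and need no knowledge or smoothness of the link. The construction rests on a structural property of the models: the responses determine a sequence of times along which the regressor is cointegrated, with the index as cointegrating vector. The method extends to smooth transition and binary choice models.

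## 1. Introduction

Nonlinear regression on integrated time series has a well developed theory, both parametric [Park and Phillips (2001)] and nonparametric [Karlsen and Tjøstheim (2001)]. To accommodate several regressors, Dong, Gao and Tjøstheim (2016), hereafter DGT, proposed the model
$$y_t=\beta_0^\top x_t+g(\theta_0^\top x_t)+e_t,\qquad t=1,\dots,n,\tag{1.1}$$
and its special case
$$y_t=g(\theta_0^\top x_t)+e_t.\tag{1.2}$$
Here $x_t$ is a $d$-dimensional integrated process without cointegration, $\|\theta_0\|=1$, and $g$ is an unknown integrable function. For fixed $d$ and a link with at least eight derivatives, DGT use Hermite series and profile least squares. They obtain the rate $n^{-3/4}$ for the normalised estimator of $\theta_0$ and the rate $n^{-1}$ for $\beta_0$.

An index is introduced in order to cope with many regressors, so it is natural to ask how many these models can bear. There are two obstacles. Only about $\sqrt n$ observations fall in the effective range of $g$, and they are strongly clustered in time. Moreover, turning $\theta_0$ through an angle much larger than $n^{-1/2}$ moves most of them out of that range. The least squares criterion is nonconvex, and a grid of this mesh has a size exponential in $d$.

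We answer the question for Gaussian random walk regressors. Our results are as follows.

1. In model (1.2) there are stopping times, computed from the responses alone, along which $\theta_0^\top x_t$ is a geometrically ergodic Markov chain while the regressor diverges in every other direction. The sample contains of order $\sqrt n$ such times, however weak the fixed link is relative to the noise.
2. A smallest principal component, computed from the regressors at these times, estimates $\theta_0$ at the rate
$$r_n=(d^2/n)^{3/4},$$
uniformly in $d$. The link need not be continuous and the errors need not have any moment.
3. No estimator has a better rate, even if the link is smooth and known. For any admissible link, consistency is impossible unless $d^2/n\to0$.
4. In model (1.1) the same rate holds for $\theta_0$, and the optimal rate for $\beta_0$ is $d/n$.

Other work on index models with integrated regressors, such as Chang and Park (2003), Guerre and Moon (2006), Dong et al. (2023) and Zhou et al. (2024), keeps the dimension fixed. Growing dimension has been treated for linear regression with unit roots, for example by Mei and Shi (2024) and Chen et al. (2026). We know of no earlier rate in $d$, or estimator with a polynomial time guarantee, for (1.1) or (1.2).

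With independent Gaussian regressors the picture is different. Damian et al. (2024) show that statistical query and low-degree algorithms may then need an arbitrarily high power of $d$ observations, depending on the link, although order $d$ observations are statistically sufficient. No such gap occurs in our setting. A computational benefit of random walk inputs is also known for Boolean juntas; see Cornacchia, Mikulincer and Mossel (2026).

Two lines of work are closest to our method. Harris and Keane (1997) showed that an arbitrarily small bias in coins tossed at the zeros of a hidden simple random walk can be recovered from the infinite record of tosses; see also Levin, Pemantle and Peres (2001) and Levin and Peres (2004). We need instead to locate the visits, in a finite sample. For this we borrow the quadratic form with kernel $|i-k|^{-1/2}$, and the idea of combining it over blocks, from the work of Giacomin, Lacoin and Toninelli (2010) on pinning models. In addition, selecting regressors through the response goes back to Li (1991), and estimating cointegrating vectors by eigenanalysis to Stock and Watson (1988).

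Section 2 describes the estimators and assumptions, Section 3 states the main results, Section 4 extends them and Section 5 concludes. Appendix A contains the lemmas and Appendix B the proofs of the theorems.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_{\min}$ for the smallest singular value and $[a]$ for the integer part. Put $u_t=\theta_0^\top x_t$, and let $(\theta_0,Q_2)$ be an orthogonal matrix. The sign of $\theta_0$ is not identified, so the distance between unit vectors is measured by $\sin(\theta,\theta')=\{1-(\theta^\top\theta')^2\}^{1/2}$. Positive constants $c,C$ depend only on $g$, the error law and the constant $\Lambda$ in Assumption A. They never depend on $n$, $d$, $\theta_0$ or $\beta_0$.

## 2. Estimation procedure and assumptions

### 2.1. Estimation procedure for single-index models

Let $z_k=y_{2k}-y_{2k-1}$ and $\kappa(z)=e^{-z^2/2}$.

*Blocks.* For $j\ge1$ put $\ell=2^j$. A block of level $j$ consists of $2\ell$ consecutive values of $z$, relabelled $z_1,\dots,z_{2\ell}$. Define
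$$\psi_k=\kappa(z_{\ell+k})-\kappa(z_k),\qquad T=\sum_{1\le i<k\le\ell}\frac{\psi_i\psi_k}{\sqrt{k-i}}.$$
The block is called *active* if $T>40\sqrt{j\ell}\,\log(j+1)$.

*Windows.* A window of level $j$ consists of $j^3$ consecutive blocks of level $j$, so its length is $m_j=2^{j+1}j^3$. It is called *positive* if at least $j$ of its blocks are active.

*Alarms.* Put $\tau_0=0$. Given $\tau_i$, divide $z_{\tau_i+1},z_{\tau_i+2},\dots$ into consecutive windows, using $j^j$ windows of level $j$ for $j=1,2,\dots$ in turn. Let $\tau_{i+1}$ be the last index of the first positive window. The schedule thus restarts at level 1 after each alarm. Set
$$\xi_i=x_{2\tau_i}.$$

*The estimator.* For an integer $b\ge1$ define
$$\bar\xi_l=\frac1b\sum_{i=(l-1)b+1}^{lb}\xi_i,\qquad D_k=\bar\xi_{3k}-\bar\xi_{3k-2},\quad k=1,\dots,4d.$$
Let $\widehat\theta(b)$ be a unit eigenvector of $\sum_kD_kD_k^\top$ for its smallest eigenvalue. Put $n'=[n/4]$ and let $N$ be the number of $i\ge1$ with $\tau_i\le n'$. Our estimator is
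$$\widehat\theta_n=\widehat\theta(\widehat b),\qquad \widehat b=\max\{b\in\{1,2,4,\dots\}:12db\le N\}.\tag{2.1}$$
If $N<12d$, take any fixed unit vector.

### 2.2. Estimation procedure for partially linear single-index models

The estimator (2.1) uses only the first half of the sample. We use the second half for $\beta_0$. Let $q=[(n-2n')/(4d)]$ and
$$\nabla_kx=\frac1q\sum_{i=1}^q\big(x_{2n'+(2k-1)q+i}-x_{2n'+(2k-2)q+i}\big),\qquad k=1,\dots,2d.$$
Define $\nabla_ky$ in the same way. Let $\widehat\beta_n$ be the least squares coefficient of $\nabla_ky$ on $\nabla_kx$, with $\widehat\beta_n=0$ if $q=0$. Then compute (2.1) from the residuals $y_t-\widehat\beta_n^\top x_t$.

The statistic $T$ can be computed by the fast Fourier transform. Either procedure therefore takes $O(nd+n\log n+d^3)$ arithmetic operations and one symmetric $d\times d$ eigenproblem. For $d\le\sqrt n$ this is nearly linear in the size of the data.

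### 2.3. Assumptions

**Assumption A.** (a) $d\ge2$, $x_0=0$ and $x_t=x_{t-1}+v_t$, where the $v_t$ are i.i.d. $N(0,\Sigma)$. The eigenvalues of the unknown matrix $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$.

(b) The $e_t$ are i.i.d., with an unknown law, and independent of $\{v_t\}$.

**Assumption B.** The function $g$ is integrable, is not almost everywhere zero, and satisfies $\sup_u(1+|u|)g^2(u)<\infty$.

**Assumption C.** The errors have finite variance and an absolutely continuous density with finite Fisher information for location.

**Remark 2.1.** Assumption A is stronger than the linear process and martingale conditions of DGT, except that it requires no moments of $e_t$. Assumption B is much weaker than their condition on a nonzero link. It follows from $\dot g\in L^2$ and $ug(u)\in L^2$ by the Cauchy–Schwarz inequality. Assumption C is used only for model (1.1).

**Remark 2.2.** The constants and the schedule in Section 2.1 were chosen so that one rule works for every link and error law, with a short proof. They are far too conservative for practical sample sizes, and we make no claim about numerical performance.

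## 3. Asymptotic theory

### 3.1. Asymptotic theory for single-index models

Although $x_t$ is not cointegrated, it becomes so when sampled at the alarms. In the next theorem the model is run for all $t\ge1$.

**Theorem 3.1.** *Consider model (1.2) under Assumptions A and B. All $\tau_i$ are almost surely finite, and the following hold for all $i\ge0$, $b\ge1$ and $\lambda>0$.*

*(a) The sequence $\{\theta_0^\top\xi_l\}$ is a geometrically ergodic Markov chain. With $\mu$ its stationary mean,*
$$E\Big\{\sum_{l=i+1}^{i+b}(\theta_0^\top\xi_l-\mu)\Big\}^2\le Cb.\tag{3.1}$$

*(b) The time taken by $b$ alarms is of order $b^2$:*
$$P(\tau_{i+b}-\tau_i>\lambda^2b^2)\le C\lambda^{-1},\qquad P(\tau_{i+b}-\tau_i\le b^2/\lambda^2)\le C\lambda^{-2/3}.\tag{3.2}$$

*(c) If $\theta$ is not a multiple of $\theta_0$, then $|\theta^\top\xi_l|\to_P\infty$ as $l\to\infty$.*

This explains the rate. There are about $\sqrt n$ alarms, so $\widehat b$ is of order $\sqrt n/d$. The averages $\bar\xi_l$ fluctuate by $b^{-1/2}$ along $\theta_0$, whereas they lie about $b$ apart in each orthogonal direction. The ratio is $b^{-3/2}\asymp r_n$.

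**Theorem 3.2.** *Consider model (1.2) under Assumptions A and B. For all $n\ge1$, $d\ge2$ and $\lambda\ge1$,*
$$P\{\sin(\widehat\theta_n,\theta_0)>\lambda r_n\}\le C\lambda^{-1/9}.\tag{3.3}$$

We next give matching lower bounds. Infima over $\theta_0$ are taken over the unit sphere.

**Theorem 3.3.** *Consider model (1.2) under Assumption A, with $\Sigma=I_d$ and $e_t\sim N(0,\sigma_e^2)$, $\sigma_e>0$. Let $\widetilde\theta$ be any estimator, possibly depending on $g$ and $\sigma_e$, and let $0<\varepsilon<1$.*

*(a) If $g$ is locally absolutely continuous and $\int(1+u^2)\dot g^2(u)\,du<\infty$, then*
$$\inf_{\theta_0}P\{\sin(\widetilde\theta,\theta_0)\le\varepsilon\min(1,r_n)\}\le C\{\log(1/\varepsilon)\}^{-1/3}.$$

*(b) If $g\in L^2(\mathbb R)$, then*
$$\inf_{\theta_0}P\{\sin(\widetilde\theta,\theta_0)\le\varepsilon\}\le\frac{C\sqrt n}{d\log(1/\varepsilon)}.$$

Theorems 3.2 and 3.3(b) immediately give the threshold.

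**Corollary 3.1.** *In the setting of Theorem 3.3, fix any $g$ satisfying Assumption B and let $d=d_n$. An estimator that is consistent uniformly in $\theta_0$ exists if and only if $d_n^2/n\to0$. In that case (2.1) is such an estimator.*

**Remark 3.1.** For a smooth link, the expected Fisher information is of order $n^{3/2}$ in each direction orthogonal to $\theta_0$. This suggests the rate $d^{1/2}n^{-3/4}$. Theorem 3.3(a) shows that this is too optimistic by a factor of $d$.

### 3.2. Asymptotic theory for partially linear single-index models

**Theorem 3.4.** *Consider model (1.1) under Assumptions A, B and C. The estimator $\widehat\theta_n$ of Section 2.2 satisfies (3.3). Moreover, for $d\le n/8$ and $\lambda\ge1$,*
$$P(\|\widehat\beta_n-\beta_0\|>\lambda d/n)\le C\lambda^{-2/3}.$$

The lower bounds for $\theta_0$ carry over, because (1.2) is a submodel of (1.1). The rate for $\beta_0$ is also optimal.

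**Theorem 3.5.** *Consider model (1.1) under Assumption A, with $\Sigma=I_d$, $e_t\sim N(0,\sigma_e^2)$, $\sigma_e>0$ and $d\le n$. For every estimator $\widetilde\beta$, possibly depending on $g$ and $\theta_0$, and every $0<\varepsilon<1$,*
$$\inf_{\beta_0}P(\|\widetilde\beta-\beta_0\|\le\varepsilon d/n)\le C/\log(1/\varepsilon).$$

Thus the linear part of (1.1) tolerates $o(n)$ regressors, whereas the nonlinear part tolerates only $o(\sqrt n)$.

## 4. Extension to smooth transition and binary choice models

The alarms use only differences of neighbouring responses, so the link need not vanish at infinity. This admits links shaped like distribution functions, as in Chang and Park (2003), and the binary choice model of Park and Phillips (2000).

**Theorem 4.1.** *Under Assumption A, Theorems 3.1 and 3.2 hold, with the same estimator, in each of the following models.*

*(a) Model (1.2) with $g(u)=g_-1\{u\le0\}+g_+1\{u>0\}+g_0(u)$, where $g_\pm$ are constants, $g_0\in L^2(\mathbb R)$, $\sup_u(1+|u|)g_0^2(u)<\infty$, and $g$ is not almost everywhere constant.*

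*(b) The model $y_t=1\{\theta_0^\top x_t>e_t\}$, where $E|e_1|<\infty$.*

**Remark 4.1.** Theorem 3.3(a) does not require $g$ to be integrable. The rate in (a) is therefore optimal for the logistic link, for example. In (b), with $d$ fixed, Guerre and Moon (2006) show that maximum score estimators of the direction are at least $\sqrt n$-consistent, while parametric maximum likelihood has rate $n^{-3/4}$. Under Assumption A, estimator (2.1) attains the latter rate without knowledge of the error law.

## 5. Conclusions

Integrated index models can carry up to $o(\sqrt n)$ regressors. Throughout this range the optimal rate is available without nonlinear optimisation, because the responses reveal times at which the regressor is cointegrated. We have not treated non-Gaussian or serially dependent innovations, limit distributions, or the practical calibration of the alarms.

## Appendix A: Lemmas

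Lemmas A.1–A.4 concern model (1.2) under Assumptions A and B. Put $s^2=\theta_0^\top\Sigma\theta_0\in[\Lambda^{-1},\Lambda]$, $\zeta=\Sigma\theta_0/s^2$ and $w_t=x_t-\zeta u_t$. Then $\theta_0^\top w_t=0$, and $w$ is a Gaussian random walk independent of $(u,e)$. Writing $\Sigma_\perp$ for its step covariance, we have
$$\|\zeta\|\le\Lambda^2,\qquad \theta^\top\Sigma_\perp\theta=\min_{\gamma\in\mathbb R}(\theta-\gamma\theta_0)^\top\Sigma(\theta-\gamma\theta_0)\ge\Lambda^{-1}\|Q_2^\top\theta\|^2.\tag{A.1}$$

By inserting independent Brownian bridges, write $u_t=\sqrt2\,sB_{t/2}$ for a standard Brownian motion $B$. We use the filtration generated at time $r$ by $B$ up to $r$ and by $\{e_t:t\le2r\}$. The symbols $P_a$ and $E_a$ refer to the model with $B_0=a$. Given $B$, the $z_k$ are independent.

**Lemma A.1.** *There are a constant $\kappa_0$, a function $h:\mathbb R^2\to[0,1]$ that is not almost everywhere zero, and an integrable function $f$ with $0\le f(u)\le C/(1+|u|)$, such that*
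$$E[\kappa(z_k)\mid B]=\kappa_0-h_k,\quad h_k:=h(u_{2k-1},u_{2k}),\qquad h(u,u')\le f(u)+f(u')+1\{uu'\le0\}.$$

*Proof.* Let $\phi$ be the standard normal density and $\varphi_e$ the characteristic function of $e_1$. Take $\kappa_0=E\kappa(e_2-e_1)$. Since $\kappa(z)=\int\cos(\omega z)\phi(\omega)\,d\omega$,
$$h(u,u')=\int\big[1-\cos\{\omega(g(u')-g(u))\}\big]\,|\varphi_e(\omega)|^2\phi(\omega)\,d\omega.$$
This lies in $[0,\kappa_0]$ and is positive whenever $g(u)\ne g(u')$. It is at most $\{g(u')-g(u)\}^2/2$, so we may take $f=g^2$. ∎

Two consequences will be used. First, the density of $B_r$ is at most $r^{-1/2}$, and $B_{k-1/2}B_k\le0$ implies $|B_{k-1/2}|\le|B_k-B_{k-1/2}|$. Hence $\sup_aE_ah_k\le Ck^{-1/2}$. By the Markov property,
$$\sup_aE_a\prod_{l=1}^ph_{k_l}\le C\prod_{l=1}^p(k_l-k_{l-1})^{-1/2},\qquad 0=k_0<k_1<\dots<k_p,\quad p\le4.\tag{A.2}$$
Second, call a window of level $j$ *far* if $|B|\ge R_j:=C_02^j$ throughout its time interval. We fix $C_0$ so large that $h_k\le1/(3\cdot2^j)$ in every far window.

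We also note that $\sum_{r=1}^{\ell-1}r^{-1}\le j$ for $\ell=2^j$. The squared coefficients of $T$ therefore sum to at most $j\ell$.

**Lemma A.2.** *Given $B$, a far window of level $j$ is positive with probability at most $(j+1)^{-7j}$.*

*Proof.* Condition on $B$ and consider one block. The $\psi_k$ are independent, lie in $[-1,1]$, and have means $\mu_k=h_k-h_{\ell+k}$ with $|\mu_k|\le1/(3\ell)\le1/6$. Let $\widetilde T$ be $T$ with $\psi_k$ replaced by $\widetilde\psi_k=\psi_k-\mu_k$. Since $|\psi_i\psi_k-\widetilde\psi_i\widetilde\psi_k|\le1/\ell$, the Cauchy–Schwarz inequality gives $|T-\widetilde T|\le\sqrt{j\ell}$.

Put $p=10\log(j+1)$. The function $|\widetilde T|^p$ is convex in each $\widetilde\psi_k$. Its mean thus does not decrease when these centred variables are replaced by independent symmetric variables with values $\pm7/6$. By Bonami's (1970) inequality, the $L^p$ norm of a quadratic form in independent signs is at most $p-1$ times its $L^2$ norm. Markov's inequality now gives
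$$P(T>4p\sqrt{j\ell}\mid B)\le\Big\{\frac{49(p-1)}{36(4p-1)}\Big\}^p\le e^{-p}=(j+1)^{-10}.$$
The blocks are conditionally independent, and $\binom{j^3}{j}(j+1)^{-10j}\le(j+1)^{-7j}$. ∎

**Lemma A.3.** *There are constants $j_0$ and $p_0>0$ with the following property. If $j\ge j_0$ and $|a|\le\sqrt{m_j}$, a window of level $j$ starting at time 0 is positive with $P_a$-probability at least $p_0$.*

*Proof.* *Step 1: one block.* Suppose $|a|\le\sqrt{2\ell}$, and put
$$M=\sum_{i<k\le\ell}\frac{h_ih_k}{\sqrt{k-i}},\qquad M'=\sum_{i,k\le\ell,\ i\ne k}\frac{h_ih_{\ell+k}}{\sqrt{|k-i|}}.$$
Since $h\ge0$, we have $E[T\mid B]\ge M-M'$.

Choose $R$ so that $h$ has a positive integral over $[-R,R]^2$. For $\ell/4\le i\le\ell/2$ and $i<k\le\ell$, the joint density of $(u_{2i-1},u_{2i},u_{2k-1},u_{2k})$ is at least $c\ell^{-1/2}(k-i)^{-1/2}$ on $[-R,R]^4$. Hence
$$E_aM\ge c\sqrt\ell\sum_{r\le\ell/2}r^{-1}\ge cj\sqrt\ell.$$

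Now expand $M^2$, and use $h^2\le h$ and (A.2). Terms in which the two index pairs coincide contribute at most $C\sqrt\ell$. Any other term has $p=3$ or $4$ distinct indices, which we parametrise by their $p$ successive gaps, starting from 0. Because the pairs differ, we can select two different gaps, one spanned by each pair. The weight of each pair is at most the inverse square root of its selected gap. These terms thus contribute at most
$$C\sum_{p=3}^4\Big(\sum_{r\le\ell}r^{-1}\Big)^2\Big(\sum_{r\le\ell}r^{-1/2}\Big)^{p-2}\le Cj^2\ell.$$
The Paley–Zygmund inequality gives $P_a(M\ge cj\sqrt\ell)\ge c$.

The remaining terms are of smaller order. By (A.2),
$$E_aM'\le C\sum_{i\le\ell}i^{-1/2}\sum_{0<|r|<\ell}|r|^{-1/2}(\ell+r)^{-1/2}\le C\sqrt\ell.$$
Separating the quadratic and linear parts of $T$ in the $\widetilde\psi_k$, and using Minkowski's inequality, we get
$$\operatorname{Var}(T\mid B)\le j\ell+\sum_k\Big(\sum_{i\ne k}\frac{\mu_i}{\sqrt{|k-i|}}\Big)^2\le j\ell+2j\Big(\sum_{i\le2\ell}h_i\Big)^2.$$
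By (A.2) the right side has mean at most $Cj\ell$. Thus $T\ge M-O_P(\sqrt{j\ell})$, uniformly in $a$. The threshold is $o(j\sqrt\ell)$, so for large $j$ the block is active with probability at least $c$.

*Step 2: one window.* Suppose $|a|\le\sqrt{m_j}$. Then $S_r=B_{2\ell r}/\sqrt{2\ell}$ is a standard Gaussian random walk with $|S_0|\le j^{3/2}$. Let $F$ count the $r\in\{0,\dots,j^3-1\}$ for which $|S_r|\le1$ and block $r+1$ is active.

For $j^3/2\le r<j^3$ we have $P_a(|S_r|\le1)\ge cj^{-3/2}$. Step 1 and the Markov property then give $E_aF\ge cj^{3/2}$. The Gaussian density bound gives
$$E_aF^2\le E_a\Big(\sum_{r<j^3}1\{|S_r|\le1\}\Big)^2\le Cj^3.$$
By Paley–Zygmund, $P_a(F\ge cj^{3/2})\ge c$. Finally, $cj^{3/2}\ge j$ for large $j$. ∎

Let $L$ be the local time of $B$ at zero. For every stopping time $\rho$ and $r>0$,
$$P_a(\rho\ge r)\le3(|a|+E_aL_\rho)/\sqrt r.\tag{A.3}$$
To see this, apply the Itô–Tanaka formula to $Z_t=\exp\{-|B_t|/\sqrt r-t/(2r)\}$. It yields $E_aZ_{\rho\wedge r}\ge1-(|a|+E_aL_\rho)/\sqrt r$. On the other hand, $E_aZ_{\rho\wedge r}\le1-(1-e^{-1/2})P_a(\rho\ge r)$.

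**Lemma A.4.** *For every $a$, the first alarm $\tau=\tau_1$ is $P_a$-almost surely finite, and*
$$E_aL_\tau\le C(1+|a|),\qquad E_aB_\tau^2\le a^2/4+C.$$

*Proof.* Let $(b_{\nu-1},b_\nu]$, $\nu\ge1$, be the deterministic windows of the schedule started at 0, and let $j(\nu)$ be their levels. Let $J$ be the level of the first positive window, with $J=\infty$ if there is none. Let $A_\nu$ be the event that $\tau>b_{\nu-1}$ and $B$ has a zero in $[b_{\nu-1},b_\nu]$. The strong Markov property at the first such zero gives
$$E_a[L_{b_\nu}-L_{b_{\nu-1}};\ \tau>b_{\nu-1}]\le\sqrt{m_{j(\nu)}}\,P_a(A_\nu).\tag{A.4}$$
It also shows that, given $A_\nu$, we have $|B_{b_\nu}|\le\sqrt{m_{j(\nu)}}$ with probability at least $1/2$. Applying Lemma A.3 to the next window, we obtain
$$P_a(A_\nu)\le(2/p_0)\,P_a(\tau\in\{b_\nu,b_{\nu+1}\})\qquad\text{if }j(\nu)\ge j_0.\tag{A.5}$$
Only finitely many windows have level below $j_0$, so $\sum_\nu P_a(A_\nu)\le C$.

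Level $j$ ends at time $\bar m_j=\sum_{i\le j}i^im_i$, and $j^jm_j\le\bar m_j\le j^{j+1}m_j$. By (A.4), $E_aL_{\tau\wedge\bar m_j}\le C\sqrt{m_j}$. Then (A.3), with $\rho=\tau\wedge\bar m_j$ and $r=\bar m_j$, gives
$$P_a(J>j)\le C(1+|a|)j^{-j/2}.$$
Hence $\tau<\infty$ almost surely and $E_am_J^2\le C(1+|a|)$. Summing (A.4) and using (A.5) once more,
$$E_aL_\tau\le C+CE_a\sqrt{m_J}\le C(1+|a|).$$

It remains to bound $E_aB_\tau^2$. By Lemma A.2, alarms raised by far windows contribute at most
$$\sum_{j\ge1}j^j(j+1)^{-7j}(a^2+\bar m_j)\le a^2/32+C.$$
Let $O_\nu$ be the oscillation of $B$ over window $\nu$. If the alarm is raised by a window $\nu$ that is not far, then $|B_\tau|\le R_J+O_\nu$, and so
$$B_\tau^2\le Cm_J^2+2\sum_{\nu'}O_{\nu'}^21\{O_{\nu'}>m_{j(\nu')}\}.$$
The reflection principle gives $P(O_\nu>x)\le4\exp\{-x^2/(8m_{j(\nu)})\}$. The last sum therefore has mean at most $C\sum_jj^jm_j^2e^{-m_j/8}<\infty$. Altogether,
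$$E_aB_\tau^2\le a^2/32+C(1+|a|)\le a^2/4+C.\qquad∎$$

The last lemma is used for the lower bound. It gives a sampling scheme that inspects a walk rarely, yet has inspected it recently whenever $\dot g$ matters.

**Lemma A.5.** *Let $u_t$ be a standard Gaussian random walk with $u_0=0$, and let $g$ be as in Theorem 3.3(a). For $m\ge1$ put*
$$A(u)=1+|u|/\sqrt m,\qquad\Gamma(u)=\lceil mA(u)^{3/2}\rceil,\qquad t_0=0,\quad t_{i+1}=t_i+\Gamma(u_{t_i}).$$
*Write $t^-$ for the largest $t_i$ smaller than $t$. Then, with $C$ independent of $m$,*
$$E\,\#\{i\ge1:t_i\le n\}\le C\sqrt{n/m},\qquad E\sum_{t\le n}\dot g^2(u_t)(t-t^-)\le Cm\sqrt n.$$

*Proof.* Fix $u$ and $1\le r\le\Gamma(u)$, and let $Y\sim N(u,r)$. If $|Y-u|\le\sqrt r$, then $A(Y)\le3A(u)$. Consequently
$$E\,\Gamma(Y)^{-1}\ge c\,\Gamma(u)^{-1},\qquad EA(Y)^{-2}\ge cA(u)^{-2}.\tag{A.6}$$
Given the walk up to $t_i$, the time $t_{i+1}$ is known, and $\sum_{t_i<t\le t_{i+1}}\Gamma(u_t)^{-1}$ has mean at least $c$. Therefore
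$$c\,E\,\#\{i\ge1:t_i\le n\}\le\sum_{t\le n}E\,\Gamma(u_t)^{-1}\le C\sqrt n\int\frac{du}{\Gamma(u)}\le C\sqrt{n/m}.$$

For the second bound, put $H(y)=mA(y)^{3/2}\dot g^2(y)+\sqrt m\,A(y)^{-2}$, so that $\int H\le Cm$. We claim that
$$rE\dot g^2(Y)\le CEH(Y).$$
On $\{|Y|\ge|u|/2\}$ we have $r\le CmA(Y)^{3/2}$, which handles this event. On its complement the density of $Y$ is at most $r^{-1/2}e^{-u^2/(8r)}$. With $A=A(u)$, the complement thus contributes at most
$$\sqrt r\,e^{-u^2/(8r)}\int\dot g^2\le C\sqrt m\,A^{3/4}\exp\Big\{-\frac{(A-1)^2}{16A^{3/2}}\Big\}\le C\sqrt m\,A^{-2}.$$
The claim now follows from (A.6). Apply it conditionally at $t_i$ on each event $\{t_i<t\le t_{i+1}\}$. This gives
$$E[\dot g^2(u_t)(t-t^-)]\le CEH(u_t)\le Cm/\sqrt t,$$
and it remains to sum over $t$. ∎

## Appendix B: Proofs of the main results

We use three known results.

**(F1)** Suppose a Markov chain $U_i$ on $\mathbb R$ satisfies $E_a|U_1|\le|a|/2+K$. Suppose also that, for some $R>4K$, some $\alpha>0$ and some probability measure $\pi_0$, we have $P_a(U_1\in\cdot)\ge\alpha\pi_0$ whenever $|a|\le R$. Then the chain is geometrically ergodic. Its stationary mean $\mu_U$ satisfies $|\mu_U|\le2K$ and $|E_aU_k-\mu_U|\le C'\gamma^k(1+|a|)$, where $C'$ and $\gamma<1$ depend only on $K,R,\alpha$ [Hairer and Mattingly (2011), Theorems 1.2 and 1.3].

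**(F2)** If $G$ is a $2d\times d$ standard Gaussian matrix and $d\ge2$, then $E\,\sigma_{\min}(G)^{-1}\le4/\sqrt d$ [Halko, Martinsson and Tropp (2011), Proposition 10.2]. The bound persists if a column is deleted.

**(F3)** For probability measures $P,Q$ and an event $\mathcal S$,
$$P(\mathcal S)\log\{1/Q(\mathcal S)\}\le\mathrm{KL}(P,Q)+\log2.$$
This is the data processing form of Fano's inequality.

**Proof of Theorem 3.1.** The schedule restarts at each alarm. By Lemma A.4, all $\tau_i$ are therefore finite, and $U_i=B_{\tau_i}$ is a homogeneous Markov chain with
$$\sup_iEU_i^2\le C,\qquad E_a|U_1|\le|a|/2+C.$$

(a) The variable $U_1$ is a function of the errors and of $\{B_r:r\ge1/2\}$. Its conditional law given $B_{1/2}$ does not depend on $a$. For $|a|\le R$, the density of $B_{1/2}$ on $[0,1]$ is bounded below by a positive constant depending only on $R$. Hence (F1) applies, and
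$$|E(U_i-\mu_U)(U_{i+k}-\mu_U)|\le C\gamma^kE(1+|U_i|)^2\le C\gamma^k.$$
Since $\theta_0^\top\xi_i=\sqrt2\,sU_i$, summation gives (3.1).

(b) Lemma A.4 gives $E(L_{\tau_{i+b}}-L_{\tau_i})\le Cb$. The first bound follows from (A.3), applied from time $\tau_i$.

Next suppose $\tau_{i+b}-\tau_i\le b^2/\lambda^2$, and let $R>0$. Then one of two events occurs. The first is that at least $b/2$ of $|U_{i+1}|,\dots,|U_{i+b}|$ exceed $R$, which has probability at most $C/R^2$. The second is that $|B_{\tau_i+k}|\le R$ for at least $b/2$ integers $k\in[1,b^2/\lambda^2]$. The expected number of such integers is at most $CRb/\lambda$, so this event has probability at most $CR/\lambda$. Take $R=\lambda^{1/3}$.

(c) Given $(B,e)$, the variable $\theta^\top\xi_l$ is normal with variance $2\tau_l\theta^\top\Sigma_\perp\theta$. This tends to infinity by (A.1). ∎

**Proof of Theorem 3.2.** *Step 1: a fixed group size.* Fix $b$ and $x\ge1$. Let $D$ be the matrix with rows $D_k^\top$, and write
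$$D=\Delta\zeta^\top+W,\qquad\Delta=D\theta_0,$$
where $W$ is built from $w$ in the same way as $D$ is built from the regressors. By definition, $\|D\widehat\theta(b)\|\le\|\Delta\|$. Since $W\theta_0=0$, (A.1) yields
$$\|WQ_2Q_2^\top\widehat\theta(b)\|\le(1+\Lambda^2)\|\Delta\|.\tag{B.1}$$
By (3.1), $\|\Delta\|\le x\sqrt{d/b}$ except with probability $C/x^2$.

Condition on $(B,e)$. This fixes the alarms and leaves the law of $w$ unchanged. Different rows of $W$ involve disjoint sets of increments of $w$. The rows are therefore independent, with laws $N(0,c_k\Sigma_\perp)$. Every increment between the two groups that define row $k$ has coefficient 1, so
$$c_k\ge\tau_{(3k-1)b}-\tau_{(3k-2)b}.$$
By (3.2) and Markov's inequality, at least $2d$ of the $4d$ rows have $c_k\ge b^2/x^2$, except with probability $Cx^{-2/3}$. Keeping the first $2d$ such rows and using (A.1), we get
$$\sigma_{\min}(WQ_2)\ge\Lambda^{-1/2}(b/x)\,\sigma_{\min}(G),$$
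where $G$ is conditionally a $2d\times(d-1)$ standard Gaussian matrix. By (F2), $\sigma_{\min}(G)\ge\sqrt d/x$ except with probability $4/x$.

Outside these exceptional events, (B.1) gives $\sin(\widehat\theta(b),\theta_0)=\|Q_2^\top\widehat\theta(b)\|\le Cx^3b^{-3/2}$. Hence
$$P\{\sin(\widehat\theta(b),\theta_0)>\eta\,b^{-3/2}\}\le C\eta^{-2/9},\qquad\eta\ge1.\tag{B.2}$$

*Step 2: the random group size.* We may assume $\lambda r_n<1$, since otherwise the event in (3.3) is empty. Then $\lambda^{-1/3}\sqrt n/d>1$. Let $b_0$ be the smallest power of two that is at least this number. By (3.2),
$$P(\tau_{12db_0}>n')\le Cdb_0/\sqrt n\le C\lambda^{-1/3}.$$
Outside this event, $\widehat b=2^lb_0$ for some $l\ge0$. For $b=2^lb_0$ we have $\lambda r_n\ge\lambda^{1/2}2^{3l/2}b^{-3/2}$. By (B.2), the probability in (3.3) is therefore at most
$$C\lambda^{-1/3}+C\sum_{l\ge0}(\lambda^{1/2}2^{3l/2})^{-2/9}\le C\lambda^{-1/9}.\qquad∎$$

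**Proof of Theorem 3.3.** (a) We perturb a random direction while holding the index fixed at about $d/2$ adaptively chosen times. We may assume $\varepsilon\le1/81$. Put
$$\bar r=\min(1,r_n),\quad M=\{\log(1/\varepsilon)\}^{2/3},\quad m=M\max(1,n/d^2),$$
$$p=[(d-1)/2],\qquad k=d-p-1\ge(d-1)/2.$$

*Step 1: construction.* Let $\vartheta$ be uniform on the unit sphere and independent of $X=\{x_t:t\ge1\}$. In this proof, $u_t=\vartheta^\top x_t$ and the $t_i$ are the times of Lemma A.5. Let $\Pi$ be the orthogonal projection onto $\mathcal E=\operatorname{span}(x_{t_1},\dots,x_{t_p})$, which almost surely has dimension $p$. Write
$$\vartheta=\Pi\vartheta+\varrho\,\omega,\qquad\varrho>0,\quad\|\omega\|=1,$$
and let $\mathcal H=\sigma(X,u_{t_1},\dots,u_{t_p})$.

Given $X$, each time $t_i$ is determined by the earlier values $u_{t_1},\dots,u_{t_{i-1}}$. Observing $u_{t_i}$ thus reveals one more coordinate of $\vartheta$, along a Gram–Schmidt direction fixed by the earlier observations. By induction and rotation invariance, these $p$ coordinates have the law of the first $p$ coordinates of a uniform point. Moreover, given $\mathcal H$, the vector $\omega$ is uniform on the unit sphere of $\mathcal E^\perp$. In particular, with $\chi_l$ denoting a chi variable with $l$ degrees of freedom,
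$$E\varrho^{-1}=E\chi_{d-p}^{-1}/E\chi_d^{-1}\le C,$$
because $d-p\ge\max(2,d/2)$.

The event $\mathcal G=\{t_{p+1}>n,\ \varrho\ge\sqrt\varepsilon\}$ belongs to $\mathcal H$. By Lemma A.5,
$$P(\mathcal G^c)\le\frac{C\sqrt{n/m}}{p+1}+C\sqrt\varepsilon\le CM^{-1/2}+C\sqrt\varepsilon.\tag{B.3}$$

Given $(X,\vartheta)$, draw $\omega'$ uniformly from the unit sphere of the $k$-dimensional space $\mathcal F=(\mathcal E+\mathbb R\omega)^\perp$. Independently, draw $\alpha\in[0,\pi/2]$ so that $\sin\alpha$ is distributed as the norm of a uniform point in a $k$-dimensional ball of radius $\bar r$. For $0\le\gamma\le1$ define
$$\vartheta_\gamma=\Pi\vartheta+\varrho\{\cos(\gamma\alpha)\,\omega+\sin(\gamma\alpha)\,\omega'\}.$$
Given $\mathcal H$ and $\alpha$, the pair $(\omega,\omega')$ is a uniform orthonormal pair in $\mathcal E^\perp$. The conditional law of $(\vartheta_\gamma,\partial_\gamma\vartheta_\gamma)$ therefore does not depend on $\gamma$. In particular, $\vartheta_1$ is uniform on the sphere and independent of $X$.

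Let $P$ be the joint law of all these variables and of responses generated with index $\vartheta_1$. Let $Q$ be the same, except that on $\mathcal G$ the responses are generated with index $\vartheta$. It suffices to bound $P(\mathcal S)$, where $\mathcal S=\{\sin(\widetilde\theta,\vartheta_1)\le\varepsilon\bar r\}$.

*Step 2: the divergence.* Use the Cauchy–Schwarz inequality along the path $\vartheta_\gamma$, the invariance in $\gamma$, and $\alpha\le\pi\bar r/2$. This gives
$$\mathrm{KL}(P,Q)=\frac1{2\sigma_e^2}E\,1_{\mathcal G}\sum_{t\le n}\{g(\vartheta_1^\top x_t)-g(u_t)\}^2\le C\bar r^2E\,1_{\mathcal G}\sum_{t\le n}\dot g^2(u_t)(\omega'^\top x_t)^2.$$
On $\mathcal G$, for $t\le n$, the space $\mathcal F$ is orthogonal to both $\vartheta$ and $x_{t^-}$. Hence
$$E[(\omega'^\top x_t)^2\mid X,\vartheta]\le k^{-1}\|(I_d-\vartheta\vartheta^\top)(x_t-x_{t^-})\|^2.$$
Now drop $1_{\mathcal G}$ and condition on $\vartheta$ and $\{u_t\}$. The right side has conditional mean $(d-1)(t-t^-)/k\le2(t-t^-)$. Lemma A.5 then gives
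$$\mathrm{KL}(P,Q)\le C\bar r^2m\sqrt n\le CMd.$$

*Step 3: conclusion.* Work under $Q$, on $\mathcal G$, and condition on $\vartheta$, $X$ and the responses. The projection of $\vartheta_1$ onto $\mathcal F$ is then uniform in a ball of radius $\varrho\bar r$. On $\mathcal S$, the vector $\vartheta_1$ lies within $\sqrt2\,\varepsilon\bar r$ of $\widetilde\theta$ or $-\widetilde\theta$. Thus
$$Q(\mathcal S\cap\mathcal G)\le2(\sqrt{2\varepsilon})^k\le\varepsilon^{k/4}.$$
By (F3) and (B.3),
$$P(\mathcal S)\le CM^{-1/2}+C\sqrt\varepsilon+\frac{CM}{\log(1/\varepsilon)}\le C\{\log(1/\varepsilon)\}^{-1/3}.$$

(b) Give $\theta_0$ the uniform prior, and let $Q$ generate the responses from the errors alone. Then $\mathrm{KL}(P,Q)=\sum_tEg^2(u_t)/(2\sigma_e^2)\le C\sqrt n$. Under $Q$, the variable $\sin^2(\widetilde\theta,\theta_0)$ has the Beta$((d-1)/2,1/2)$ law, which stochastically dominates Beta$((d-1)/2,1)$. Hence $Q\{\sin(\widetilde\theta,\theta_0)\le\varepsilon\}\le\varepsilon^{d-1}$, and (F3) applies. ∎

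**Proof of Theorem 3.4.** *Step 1: the linear part.* For $d\le n/8$ we have $q\ge n/(16d)$. The vectors $\nabla_kx$ involve disjoint sets of increments. They are thus independent and normal, with mean zero and covariance $\{(2q^2+1)/(3q)\}\Sigma$. By (F2), the matrix $\mathbf X$ having them as rows satisfies $E\,\sigma_{\min}(\mathbf X)^{-1}\le C(qd)^{-1/2}$.

Since $g$ is bounded and integrable, $E|g(u_t)g(u_{t'})|\le C\{t(t'-t)\}^{-1/2}$ for $t<t'$. Hence $E(\sum_{t\in I}|g(u_t)|)^2\le C|I|$ for every interval $I$. The vector $\mathbf r$ with entries $\nabla_ky-\beta_0^\top\nabla_kx$ therefore has $E\|\mathbf r\|^2\le Cd/q$.

Put $\delta=\widehat\beta_n-\beta_0$. Then $\|\delta\|\le\|\mathbf r\|/\sigma_{\min}(\mathbf X)$, and Hölder's inequality gives
$$E\|\delta\|^{2/3}\le(E\|\mathbf r\|^2)^{1/3}\{E\,\sigma_{\min}(\mathbf X)^{-1}\}^{2/3}\le C(d/n)^{2/3}.\tag{B.4}$$
This proves the assertion about $\widehat\beta_n$.

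*Step 2: the index.* We may assume that $\lambda\ge8^{3/2}$ and $\lambda r_n<1$. Then $d/\sqrt n<\lambda^{-2/3}$ and $d\le n/8$.

Let $z_k$ and $\widehat z_k$, $k\le n'$, be the differences formed from $y_t-\beta_0^\top x_t$ and from $y_t-\widehat\beta_n^\top x_t$, respectively. Condition on all regressors and on $\{e_t:t>2n'\}$. Then $\delta$ is fixed, and $\widehat z_k$ is obtained from $z_k$ by replacing $e_{2k}$ with $e_{2k}-\delta^\top v_{2k}$.

If $\mathcal I$ is the Fisher information of the errors, the squared Hellinger distance between the laws of $e_1$ and $e_1-a$ is at most $\mathcal Ia^2/4$. Squared Hellinger distance is subadditive over products. The conditional laws of $(z_k)$ and $(\widehat z_k)$ are thus within total variation $\min(1,C\|V\|\|\delta\|)$, where $V$ has rows $v_{2k}^\top$, $k\le n'$.

The usual bound for Gaussian matrices gives $E\|V\|\le\sqrt\Lambda(\sqrt n+\sqrt d)$. By Hölder's inequality and (B.4), the mean total variation is at most
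$$CE(\|V\|\|\delta\|)^{2/5}\le C(E\|V\|)^{2/5}(E\|\delta\|^{2/3})^{3/5}\le C(d/\sqrt n)^{2/5}\le C\lambda^{-4/15}.$$
The estimator (2.1) depends on the responses only through these differences. Theorem 3.2 applies to the version based on $(z_k)$, so (3.3) follows for the version based on $(\widehat z_k)$. ∎

**Proof of Theorem 3.5.** Subtract the known nonlinear term, and give $\beta_0$ the prior $N(0,dn^{-2}I_d)$. Put $p=[d/2]$ and $l=\lceil n/p\rceil\le Cn/d$. Let $\Pi$ project onto the span of $x_l,x_{2l},\dots,x_{pl}$, and let $Q$ generate the responses with $\Pi\beta_0$ in place of $\beta_0$.

For $t\le n$ we have $E\|(I_d-\Pi)x_t\|^2\le dl$. Hence
$$\mathrm{KL}(P,Q)\le C\,dn^{-2}\cdot ndl\le Cd.$$
Under $Q$, given the regressors and responses, $(I_d-\Pi)\beta_0$ keeps its Gaussian prior in dimension $d-p\ge d/2$. For $\varepsilon\le1/9$, Anderson's inequality and the Chernoff bound give
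$$Q(\|\widetilde\beta-\beta_0\|\le\varepsilon d/n)\le P(\chi^2_{d-p}\le\varepsilon^2d)\le(3\varepsilon)^{d-p}\le\varepsilon^{d/4}.$$
Now apply (F3). Larger values of $\varepsilon$ are covered by increasing $C$. ∎

**Proof of Theorem 4.1.** Lemmas A.2–A.4 and the proofs of Theorems 3.1 and 3.2 use only two properties of the responses: $y_t$ is a fixed function of $(u_t,e_t)$, and the conclusion of Lemma A.1 holds. It remains to check the second.

In case (a), the proof of Lemma A.1 applies with $f=g_0^2$, because $g(u')-g(u)=g_0(u')-g_0(u)$ when $uu'>0$.

In case (b), take $\kappa_0=1$. Then
$$h(u,u')=(1-e^{-1/2})\,P\big(1\{u>e_1\}\ne1\{u'>e_2\}\big),$$
which is positive whenever $-u$ and $u'$ are both large. The required upper bound holds with $f(u)=P(|e_1|\ge|u|)$. This function is integrable and at most $C/(1+|u|)$, since $E|e_1|<\infty$. ∎
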